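\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{When is the Wigner function the hardest observable in quantum homodyne tomography with ideal detectors?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the expectation of an arbitrary observable of norm at most one from ideal homodyne measurements on $m$ modes of light, with independent uniform phases. The state may be entangled, and its total photon number satisfies $\langle N^s\rangle\le E^s$, where $s>0$ and $E\ge1$. We prove that the worst case number of observations needed for a small error $\eps$ is
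\[
\eps^{-2}\big(K^{3m/2}+E^sK^{5(m-s)/3}\big),\qquad K=E\eps^{-1/s},
\]
up to constants depending only on $m$ and $s$. The first term is the cost of estimating the Wigner function at the origin. The second is caused by rare bright squeezed pulses. In particular, under a fixed bound on the mean energy, the Wigner function has the slowest minimax rate of all bounded observables if and only if there are at most ten modes. We also construct confidence intervals which are valid for every state and attain the above bound without knowledge of $s<\infty$ or $E$.
\end{abstract}

\section{Introduction}

A quantum measurement produces a random result and disturbs the system, so that an experiment is usually designed for one particular observable. Quantum Homodyne Tomography \cite{VR} offers an alternative for light. Quadratures of the field are recorded at random phases, and the same record is later used to estimate whichever expectation is of interest: a value of the Wigner function, a fidelity, or an entanglement witness. This flexibility has a statistical price, which was examined early on for particular observables \cite{DMP}. In this paper we determine the worst case price over all bounded observables.

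The functional which has received most attention from statisticians is the value of the Wigner function at a point, that is, the expectation of a parity operator. Gu\c{t}\u{a} and Artiles \cite{GA} found its exact asymptotic minimax risk for ideal detectors, over a class of analytic functions. The risk has the same form as in classical emission tomography \cite{Cav}. Noisy detectors were treated in \cite{BGA,LMP}. It is pointed out in \cite{GA} that all other expectations can be computed from the Wigner function, and that one should look for features of the problem which are specifically quantum. Moreover, the least favourable states of \cite{GA} have very heavy photon number tails. This suggests two questions. Can a bounded observable be harder to estimate than the Wigner function itself? And does the answer depend on the tail of the photon number?

General observables have recently been studied under the name of classical shadows \cite{HKP}. For one mode truncated at $K$ photons, Gandhari et al.\ \cite{Gan} show that $O(\eps^{-2}K^{13/3}\log K)$ observations suffice for all of them simultaneously, and ask for lower bounds. Becker et al.\ \cite{Bec} obtain polynomial upper bounds for several modes under moment constraints. Yang, Sun and Zhou \cite{YSZ} bound the variance for a single observable by $O(K^4)$ in a discretized one-mode scheme. The pattern function estimate of \cite{AGG}, which also underlies recent work such as \cite{Wang}, gives the variance bound $O(K^{10m/3})$ for an observable of norm one on $m$ modes. Innocenti et al.\ \cite{Inn} characterize the observables having unbiased estimators of finite variance, without optimizing the balance of bias and variance. We know of no matching upper and lower bounds for general observables, even for one mode.

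We give such bounds for ideal detectors with independent uniform phases, for every number of modes $m$ and every moment condition $\langle N^s\rangle\le E^s$. They match up to constants depending on $m$ and $s$, with no logarithmic factors. For states with at most $E$ photons the answer is $\eps^{-2}E^{3m/2}$. Under a bound $E$ on the mean photon number it is
\begin{equation}\label{eq.mean}
E^{3m/2}\,\eps^{-(3m+4)/2}+E^{(5m-2)/3}\,\eps^{-(5m+1)/3}.
\end{equation}
The first term is the cost of the Wigner function at the origin, and for one mode it gives $E^{3/2}\eps^{-7/2}$. The second term dominates as $\eps\to0$ exactly when $m>10$. It has a geometric explanation. There are bounded observables which are read off from the lines of phase space through one very distant point. A small admixture of a squeezed state centred at that point floods precisely these lines with counts.

The main step is a variance inequality, Theorem \ref{th.var}. We regard the density of the data as the squared modulus of a solution of the Schr\"odinger equation, and the squared estimator as a weight. We then show that if the observable is bounded, the weight behaves like a one dimensional measure in each mode. This allows us to use tools developed for Carleson's convergence problem \cite{Car,KR} and Mattila's method for measures with a growth condition \cite{Mat}. The distant squeezed state is a relative of the travelling wave packet of Dahlberg and Kenig \cite{DK}.

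Finally, positivity of the density matrix bounds the bias in terms of photon number tails, and these can be bounded from the data. We thus obtain confidence intervals which need no assumption on the state and whose length adapts to all the moment classes. For a classical density at a point, such adaptation across smoothness classes is impossible \cite{Low}. Intervals without assumptions on the state are known for certain special observables, see for example \cite{Bad}.

Section \ref{sec.model} describes the model. The results are stated and proved in Section \ref{sec.main}, using lemmas collected in Section \ref{sec.lemmas}.

\section{Quantum Homodyne Tomography and bounded observables}\label{sec.model}

A state of $m$ modes is a positive operator $\rho$ of trace one on $L_2(\R)^{\otimes m}$. An observable is a bounded selfadjoint operator $A$, with expectation $\Tr(\rho A)$. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the operator, trace and Hilbert--Schmidt norms.

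On one mode let $Q$ be multiplication by $x$, $P=-i\,d/dx$, and $N=(Q^2+P^2-1)/2$. The Hermite functions $\psi_k$ satisfy $N\psi_k=k\psi_k$ and are uniformly bounded \cite{Erd}. On $m$ modes, $N=N_1+\dots+N_m$ is the total photon number. Let $\Pi_J$ be the projection onto the span of $\psi_0,\dots,\psi_{J-1}$, and put
\[
\cM_{J,L}^m=\{B:\ B=\Pi_J^{\otimes m}B\,\Pi_L^{\otimes m}\}.
\]

The Wigner function $W_B$ of a trace class operator $B$ has Fourier transform
\[
\widetilde W_B(\xi,\eta)=\Tr\big(Be^{-i\xi\cdot Q-i\eta\cdot P}\big),\qquad \xi,\eta\in\R^m .
\]
We use the following standard facts \cite{Fol,Hol}. The map $B\mapsto(2\pi)^{m/2}W_B$ extends to a unitary from the Hilbert--Schmidt operators onto $L_2(\R^{2m})$. Real Schwartz functions correspond to selfadjoint trace class operators, with $\Tr B=\int W_B$. A Gaussian density on $\R^2$ whose covariance has determinant at least $1/4$ is the Wigner function of a state. Finally,
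\[
W_\rho(0)=\pi^{-m}\Tr\big(\rho\,(-1)^N\big),
\]
so that estimating $W_\rho(0)$ is the same as estimating the parity $(-1)^N$.

On each copy of the state we draw $\Phi$ uniformly from $[0,\pi]^m$ and measure the commuting quadratures $Q_i\cos\Phi_i+P_i\sin\Phi_i$, with result $X\in\R^m$. The data are i.i.d.\ copies of $(X,\Phi)$. Their density with respect to $d\nu=\pi^{-m}dx\,d\phi$ is $p_\rho$, where in general $p_B$ is defined by
\[
\int p_B(x,\phi)e^{-i\xi\cdot x}dx=\widetilde W_B\big((\xi_i\cos\phi_i)_i,(\xi_i\sin\phi_i)_i\big).
\]
Thus $p_B$ is the Radon transform of $W_B$ in each mode. It is invariant under $(x_i,\phi_i)\mapsto(-x_i,\phi_i+\pi)$, and conjugating $B$ by $e^{i\theta N_i}$ shifts $\phi_i$. Averaging over the phases gives, for $h\geq0$ even in each variable,
\begin{equation}\label{eq.diag}
\bE_\rho h(X)=\sum_{k\in\mathbb N_0^m}\rho_{k,k}\int h(x)\prod_i\psi_{k_i}(x_i)^2\,dx .
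\end{equation}

Let $|D_i|$ be the Fourier multiplier $|\xi_i|$ in the $i$-th space variable. The pattern function of $B\in\cM^m_{J,L}$ is
\[
f_B=\pi^m|D_1|\cdots|D_m|\,p_B .
\]
It is linear in $B$, and $f_{B^*}=\overline{f_B}$. Parseval's formula in polar coordinates gives, for every state,
\begin{equation}\label{eq.unbiased}
\bE_\rho f_B(X,\Phi)=(2\pi)^{-m}\int\widetilde W_\rho(-w)\widetilde W_B(w)\,dw=\Tr(\rho B).
\end{equation}

\section{The main results}\label{sec.main}

For $0<s<\infty$ and $E\ge1$ we consider the class of states
\[
\cS(s,E)=\{\rho:\ \Tr(\rho N^s)\le E^s\},
\]
and we let $\cS(\infty,E)$ consist of the states supported on $\{N\le E\}$. For $0<\eps<1$, denote by $n(A,\eps)$ the smallest sample size for which some estimator $\widehat\theta$ satisfies
\[
\sup_{\rho\in\cS(s,E)}\bP_\rho\big(|\widehat\theta-\Tr(\rho A)|>\eps\big)\le1/4 .
\]
The results are expressed through
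\begin{equation}\label{eq.n12}
K=E\eps^{-1/s},\qquad n_1=\eps^{-2}K^{3m/2},\qquad n_2=\eps^{-2}E^sK^{5(m-s)/3},
\end{equation}
with $K=E$ and $n_2=0$ if $s=\infty$. The positive constants $c,C$ may change from line to line. They depend at most on $m$ and $s$, and on $s$ only in estimates which involve it. Further dependence is shown by a subscript.

Our estimator truncates $A$ to a hyperbolic cross, a device borrowed from approximation theory. Let $\Lambda_j=\Pi_{2^j}^{\otimes m}$ for $j\ge0$, $\Lambda_{-1}=0$, and $\Gamma_j=\Lambda_j-\Lambda_{j-1}$. We use the sample mean of the real function
\begin{equation}\label{eq.cross}
f_k=f_{A_k},\qquad A_k=\sum_{i+j\le2k}\Gamma_iA\Gamma_j .
\end{equation}
The arms of the cross retain the coherences between small and large photon numbers. They allow a central cutoff $2^k$ of order $E\eps^{-1/s}$, whereas square truncation as in \cite{Bec} uses a cutoff growing like $\eps^{-2/s}$.

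\subsection{The upper bound}

\begin{theorem}\label{th.var}
Let $1\le J\le L$ be integers, $H=\sqrt{JL}$ and $M=J^{1/3}L^{4/3}$. For every $B\in\cM^m_{J,L}$ with $\|B\|\le1$ and every state $\rho$,
\begin{equation}\label{eq.var}
\bE_\rho|f_B|^2\le C\,(J^{3/4}L^{1/2})^m\,\Tr\big(\rho\,\min(H+N,M)^{m/4}\big).
\end{equation}
Moreover $\sup|f_B|\le C(J^{1/4}L^{3/4})^m$ and $\int|f_B|^2d\nu\le C(JL^{1/2})^m$.
\end{theorem}

For $J=L$ the second moment is therefore $O(L^{3m/2})$ in states with at most $L$ photons per mode, and $O(L^{5m/3})$ in all states.

\medskip
\pf By linearity we may assume $\rho=|v\rangle\langle v|$. Replace each phase interval by $[-\pi/4,3\pi/4]$ and cut it in half. Conjugation by $e^{\pm i\pi N_i/2}$ preserves $N$, $\cM^m_{J,L}$ and the norm, so it suffices to treat the cube $|\phi_i|\le\pi/4$.

\smallskip\noindent\textit{Passage to the free evolution.}
Put $t_i=\tan\phi_i$, $y_i=x_i/\cos\phi_i$, $\omega_i=(y_i,t_i)$ and $U_t=\exp(-i\sum_jt_jP_j^2/2)$. Then $U_t^*Q_iU_t=Q_i+t_iP_i$. For an operator $G$ with Schwartz kernel, let $u_G(y,t)$ be the kernel of $U_tGU_t^*$ at $(y,y)$, and let
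\[
g_G=|D_1|\cdots|D_m|\,u_G .
\]
By scaling, $p_\rho(x,\phi)\,dx=|U_tv(y)|^2dy$ and $f_B=g_B\prod_i\pi(1+t_i^2)$. Since $|t_i|\le1$, it is enough to bound $g=g_B$ and
\[
I(v)=\int_{\R^{2m}}|g(y,t)|^2\,|U_tv(y)|^2\,dy\,dt .
\]
The map $B\mapsto g_B$ is the $m$-th tensor power of the one-mode map. In particular $g(\omega)=\Tr(B\bigotimes_iF(\omega_i))$ with $F$ as in Lemma \ref{lem.basic}, and that lemma gives
\begin{equation}\label{eq.g}
\|g\|_\infty\le C(J^{1/4}L^{3/4})^m,\qquad \|g\|_2^2\le CL^{m/2}\|B\|_2^2\le C(JL^{1/2})^m .
\end{equation}
This proves the last two assertions. We now bound $I(v)$ in two ways.

\smallskip\noindent\textit{A bound for all vectors.}
Strichartz's inequality \cite{Str} states that for one mode $\|U_tv(y)\|_{L_6(\R^2)}\le C\|v\|_2$. Applying it in one mode at a time, and exchanging the $L_2$ and $L_6$ norms by Minkowski's inequality, we obtain the same bound in $L_6(\R^{2m})$. By H\"older's inequality and \eqref{eq.g},
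\begin{equation}\label{eq.high}
I(v)\le C\|g\|_3^2\|v\|_2^2\le C\|g\|_\infty^{2/3}\|g\|_2^{4/3}\|v\|_2^2\le C(JL)^{5m/6}\|v\|_2^2 .
\end{equation}

\smallskip\noindent\textit{A bound for vectors of low energy.}
On $\R^2$ put $d(y,t)=|y|+\sqrt H|t|$, and fix $\omega'\in\R^{2m}$. Lemma \ref{lem.pot} provides positive operators $\Theta_i$ with $\Tr\Theta_i\le CJ^{3/4}L^{1/2}$ such that
\[
\Theta_i^{1/2}G\ \longmapsto\ d(\cdot-\omega_i')^{-1/4}g_G,\qquad G\in\cM^1_{J,L},
\]
is a well defined contraction from the Hilbert--Schmidt norm to $L_2(\R^2)$. A tensor product of contractions between Hilbert spaces is a contraction. Hence
\begin{equation}\label{eq.pot}
\int\frac{|g(\omega)|^2\,d\omega}{\prod_id(\omega_i-\omega_i')^{1/2}}\le\Big\|\Big(\bigotimes_i\Theta_i\Big)^{1/2}B\Big\|_2^2\le\prod_i\Tr\Theta_i\le C(J^{3/4}L^{1/2})^m .
\end{equation}
Let $\beta(\xi)=(H+\xi^2)^{-1/4}\one_{|\xi|\le\Xi}$, and define the bounded operator $\mathcal T:L_2(\R^m)\to L_2(\R^{2m})$ by $\mathcal Th=|g|\,U_t\prod_i\beta(P_i)^{1/2}h$. By Lemma \ref{lem.kernel}, the kernel of $\mathcal T\mathcal T^*$ is bounded in modulus by
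\[
C\,|g(\omega)|\,|g(\omega')|\prod_id(\omega_i-\omega_i')^{-1/2}.
\]
In the quadratic form of this kernel at a function $h$ we use
\[
2|h(\omega)g(\omega)h(\omega')g(\omega')|\le|h(\omega)g(\omega')|^2+|h(\omega')g(\omega)|^2 .
\]
Then \eqref{eq.pot} gives $\|\mathcal T\|^2\le C(J^{3/4}L^{1/2})^m$. Letting $\Xi\to\infty$ and using Fatou's lemma, we find for Schwartz vectors $v$
\begin{equation}\label{eq.low}
I(v)\le C(J^{3/4}L^{1/2})^m\Big\langle v,\prod_i(H+P_i^2)^{1/4}v\Big\rangle\le C(J^{3/4}L^{1/2})^m\langle v,(H+N)^{m/4}v\rangle .
\end{equation}
The last step uses $H+P_i^2\le2(H+N_i)$, the operator monotonicity of the fourth root, and the fact that tensor products preserve the order of positive operators.

To conclude, write $v=v'+v''$ with $v'=\one_{H+N\le M}\,v$, so that $I(v)\le2I(v')+2I(v'')$. Apply \eqref{eq.low} to $v'$ and \eqref{eq.high} to $v''$, and note that $(JL)^{5/6}=J^{3/4}L^{1/2}M^{1/4}$.
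\qed

\begin{theorem}\label{th.upper}
Let $m\ge1$, $0<s\le\infty$, $E\ge1$ and $0<\eps<1$. Every observable with $\|A\|\le1$ satisfies $n(A,\eps)\le C(n_1+n_2)$. For the parity, $n((-1)^N,\eps)\le Cn_1$.
\end{theorem}

\pf Fix $\rho\in\cS(s,E)$ and $H=2^k\ge E$. Put $\tau_j=\Tr(\rho\one_{N\ge2^j})$ and $\tau_{-1}=1$. We have
\[
A-A_k=(1-\Lambda_k)A(1-\Lambda_k)+\sum_{i=0}^k\big(\Gamma_iA(1-\Lambda_{2k-i})+(1-\Lambda_{2k-i})A\Gamma_i\big).
\]
For projections $\Gamma,\Gamma'$, positivity of $\rho$ and the Cauchy--Schwarz inequality give $|\Tr(\rho\Gamma A\Gamma')|^2\le\Tr(\rho\Gamma)\Tr(\rho\Gamma')$. Since $1-\Lambda_j\le\one_{N\ge2^j}$, the bias satisfies
\begin{equation}\label{eq.bias}
|\bE_\rho f_k-\Tr(\rho A)|\le3\sum_{i=0}^k\sqrt{\tau_{i-1}\tau_{2k-i}} .
\end{equation}
This inequality holds for every state and every $k$. If $s<\infty$, then $\sum_{j\ge-1}2^{js}\tau_j\le CE^s$, and a second application of Cauchy--Schwarz yields
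\begin{equation}\label{eq.bias2}
\sum_{i=0}^k\sqrt{\tau_{i-1}\tau_{2k-i}}\le2^{-(2k-1)s/2}\sum_{j\ge-1}2^{js}\tau_j\le C(E/H)^s .
\end{equation}
If $s=\infty$, the bias vanishes for $H>E$.

For the stochastic part write
\[
A_k=B_k+\sum_{i<k}(B_i+B_i^*),\qquad B_k=\Lambda_kA\Lambda_k,\qquad B_i=\Gamma_iA(\Lambda_{2k-i}-\Lambda_k)\quad(i<k).
\]
Theorem \ref{th.var} applies to $B_i$ with $J=\theta H$, $L=H/\theta$ and $M=H^{5/3}/\theta$, where $\theta=2^{i-k}$. Let $\sigma=\min(s,m/4)$. Then $\Tr(\rho N^\sigma)\le E^\sigma$, and
\[
\min(H+N,M)^{m/4}\le C\big(H^{m/4}+N^\sigma M^{m/4-\sigma}\big).
\]
It follows that
\[
\bE_\rho|f_{B_i}|^2\le C\theta^\sigma\big(H^{3m/2}+E^\sigma H^{5(m-\sigma)/3}\big),\qquad \sup|f_{B_i}|\le C\theta^{m/2}H^{3m/2}.
\]
The triangle inequality leads to geometric series in $i$, so that
\begin{equation}\label{eq.fk}
\bE_\rho f_k^2\le C\big(H^{3m/2}+E^\sigma H^{5(m-\sigma)/3}\big),\qquad\sup|f_k|\le C_0H^{3m/2}.
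\end{equation}
The second bound holds for all $k$, with $C_0\ge1$ depending only on $m$. If $\sigma=m/4$, the second term in the first bound is at most $H^{3m/2}$.

Choose $H\in[C_1K,2C_1K)$ with $C_1>1$ so large that the bias is at most $\eps/2$. Then $\bE_\rho f_k^2\le C\eps^2(n_1+n_2)$, and Chebyshev's inequality proves the first claim.

For the parity use $B=(-1)^N\Lambda_k$, whose bias is at most $\tau_k$. As $B$ is diagonal, $f_B$ is independent of $\phi$ and even in each $x_i$. By \eqref{eq.diag}, the uniform bound on the Hermite functions and Theorem \ref{th.var},
\[
\bE_\rho f_B^2\le C\int f_B^2\,d\nu\le CH^{3m/2}.
\]
The second claim follows in the same way.
\qed

\subsection{The lower bound}

\begin{theorem}\label{th.lower}
For every $m\ge1$ there are $\eps_0>0$ and an observable $A_*$ with $\|A_*\|\le1$, both depending only on $m$, such that for all $0<s\le\infty$, $E\ge1$ and $0<\eps\le\eps_0$,
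\[
n(A_*,\eps)\ge c\,(n_1+n_2),\qquad n((-1)^N,\eps)\ge c\,n_1 .
\]
\end{theorem}

\pf We use Le Cam's two point method. Suppose that the expectations of $A$ in two states $\rho_\pm$ of the class differ by more than $2\eps$, and put $h^2=\int(\sqrt{p_{\rho_+}}-\sqrt{p_{\rho_-}})^2d\nu$. A successful estimator forces the total variation distance between the laws of the samples to be at least $1/2$. This distance is at most $\sqrt{nh^2}$, so
\begin{equation}\label{eq.lecam}
n(A,\eps)\ge1/(4h^2).
\end{equation}

\smallskip\noindent\textit{Construction of $A_*$.}
Let $R\ge64m$ be an odd integer to be fixed. For $j\ge1$ put
\[
H_j=R^{2j},\qquad G_j=\one_{H_j/R\,\le\,N\,<\,RH_j}.
\]
The projections $G_j$ are mutually orthogonal. Let $\Delta_j,\mu_j$ be the one-mode operators given with $H=H_j$ by Lemma \ref{lem.parity} if $j$ is even, and by Lemma \ref{lem.fan} if $j$ is odd. Put $\bD_j=\Delta_j^{\otimes m}$ and $\bmu_j=\mu_j^{\otimes m}$. The operators $\bD_j$ do not depend on $s$.

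Define $A_*$ to be $\operatorname{sgn}(G_j\bD_jG_j)$ on the range of $G_j$ for each odd $j$, and $(-1)^N$ on the orthogonal complement of these ranges. For even $j$ we have $\bD_j=G_j\bD_jG_j$, and therefore
\[
\Tr(A_*\bD_j)=\Tr((-1)^N\bD_j)\ge4^{-m}.
\]
For odd $j$, Lemma \ref{lem.fan} gives
\[
\|\bD_j(1-G_j)\|_1\le\|\bD_j\|\,(H_j/R)^m+\Big(\|\bD_j\|_1\Tr\big(|\bD_j|\one_{N\ge RH_j}\big)\Big)^{1/2}\le CR^{-1/2}.
\]
Consequently
\[
\Tr(A_*\bD_j)\ge\|\bD_j\|_1-2\|\bD_j-G_j\bD_jG_j\|_1\ge c-CR^{-1/2}.
\]
We fix $R=R(m)$ so that $\Tr(A_*\bD_j)\ge c_0(m)>0$ for all $j$.

\smallskip\noindent\textit{Construction of the two states.}
Let $c_1\le1/m$ be a small constant, and suppose first that $c_1K\ge R^4$. We can choose $j\geq 1$, even or odd as we please, with $c_1K/R^4<H_j\le c_1K$. Odd $j$ will be used only when $s<\infty$. Let $\rho_0$ be the vacuum and set
\[
\rho_\pm=\eta\,(|\bD_j|\pm\bD_j)+\kappa\bmu_j+(1-\eta\|\bD_j\|_1-\kappa)\rho_0 ,
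\]
where
\[
\eta=\frac{2\eps}{c_0},\qquad\kappa=\begin{cases}c_2,&j\text{ even},\\ c_2E^sK^{-5s/3},&j\text{ odd}.\end{cases}
\]
Here $c_2\le1/2$, so that $\kappa\le1/2$. Since $\Tr\bD_j=0$ and $\|\bD_j\|_1\le C$, these are states when $\eps\le\eps_0(m)$.

For $s<\infty$, the two lemmas and the inequality $N^s\le m^s\sum_iN_i^s$ give
\[
\Tr(\rho_\pm N^s)\le C\eta H_j^s+Cc_2E^s\le C(c_1^s+c_2)E^s\le E^s,
\]
if $c_1$ and $c_2$ are small enough. For $s=\infty$ the states are supported on $N\le mH_j\le E$. Thus $\rho_\pm\in\cS(s,E)$.

The expectations of $A_*$ in $\rho_\pm$ differ by at least $4\eps$. For even $j$ the same is true of the parity. Since $p_{\rho_\pm}\ge\kappa p_{\bmu_j}$,
\[
h^2\le\int\frac{(p_{\rho_+}-p_{\rho_-})^2}{p_{\rho_+}+p_{\rho_-}}\,d\nu\le\frac{2\eta^2}{\kappa}\Big(\int\frac{p_{\Delta_j}^2}{p_{\mu_j}}\,d\nu\Big)^m .
\]
The last integral, taken over one mode, is at most $CH_j^{-3/2}$ for even $j$ and $CH_j^{-5/3}$ for odd $j$. Hence $h^2\le C/n_1$ in the first case and $h^2\le C/n_2$ in the second, and \eqref{eq.lecam} gives the result.

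If $c_1K<R^4$, then $1\le E\le K\le C$ and $n_1+n_2\le C\eps^{-2}$. In this case take $\rho_\pm=(\frac12\pm\eps)\rho_0+(\frac12\mp\eps)\rho_1$, where $\rho_1$ has exactly one photon. These states belong to the class. The expectations of $A_*$, and those of the parity, differ by $4\eps$, while $h^2\le C\eps^2$.
\qed

\begin{corollary}\label{cor}
For $\eps\le\eps_0$, and up to constants depending on $m$ and $s$,
\[
\sup_{\|A\|\le1}n(A,\eps)\asymp n(A_*,\eps)\asymp n_1+n_2,\qquad n((-1)^N,\eps)\asymp n_1 .
\]
For fixed $E$, the ratio $n(A,\eps)/n((-1)^N,\eps)$ stays bounded as $\eps\to0$ for every observable $A$ with $\|A\|\leq1$ if and only if $m\le10s$.
\end{corollary}

\pf Combine Theorems \ref{th.upper} and \ref{th.lower}, and note that for $s<\infty$
\[
n_2/n_1=E^{(m-4s)/6}\,\eps^{-(m-10s)/(6s)} .
\]
\qed

Taking $s=1$ gives \eqref{eq.mean}. For fixed $E$ and $s<\infty$, the minimax error of the Wigner function at the origin is thus of order $n^{-2s/(4s+3m)}$, in probability. If $m>10s$, that of $A_*$ is of the larger order $n^{-3s/(s+5m)}$. The term $n_2$ concerns uniformly distributed phases. We make no claim about it for designs in which the phases are chosen with the observable in mind.

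\subsection{Confidence intervals without assumptions on the state}

\begin{theorem}\label{th.adapt}
Let $A$ be an observable with $\|A\|\le1$, let $0<\delta<1$ and put $\ell=\log(10/\delta)$. There is an interval $\widehat I$, computed from $2n$ observations without using $s$, $E$ or $\eps$, with the following properties.
\begin{enumerate}
\item For every state $\rho$, we have $\bP_\rho(\Tr(\rho A)\in\widehat I\,)\ge1-\delta$.
\item For all $0<s<\infty$, $E\ge1$, $0<\eps<1$ and $\rho\in\cS(s,E)$, if $n\ge C(n_1+n_2)\ell$, then $\widehat I$ has length at most $2\eps$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\pf We first compare the photon number tails with the observable tails $w_j=\bP_\rho(2|X|^2\ge2^j)$. Under the density $\psi_k^2$, the second moment is $k+\frac12$ and the fourth is $\frac34(2k^2+2k+1)\le3(k+\frac12)^2$. Hence in a product of number states $\bE|X|^2=N+m/2$ and $\bE|X|^4\le3(\bE|X|^2)^2$. By the Paley--Zygmund inequality, $2|X|^2\ge N$ with probability at least $1/12$. Also $\bE|X|^{2s}\le C(N+1)^s$ in such a state, as is seen from the ladder operators for integer $s$ and from Jensen's inequality otherwise. By \eqref{eq.diag}, with $w_{-1}=1$,
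\begin{equation}\label{eq.tails}
\tau_j\le12w_j\quad\text{for every state},\qquad\sum_{j\ge-1}2^{js}w_j\le CE^s\quad\text{on }\cS(s,E).
\end{equation}

Let $b_k=C_02^{3mk/2}$ be the bound on $|f_k|$ in \eqref{eq.fk}, and let $\mathcal K=\{k\ge0:10\ell b_k\le n\}$. If $\mathcal K$ is empty, take $\widehat I=[-1,1]$. Otherwise let $\bP_n$ be the empirical measure of the first $n$ observations, and define
\[
\widehat v_k=b_k+\bP_nf_k^2,\qquad\widehat w_j=\frac{10(\ell+j)}n+\bP_n(2|X|^2\ge2^j),\qquad\widehat\tau_j=\min(1,24\widehat w_j)
\]
for $j\geq0$. With $\widehat\tau_{-1}=1$ put
\[
\widehat r_k=3\sum_{i=0}^k\sqrt{\widehat\tau_{i-1}\widehat\tau_{2k-i}}+3\sqrt{\widehat v_k\ell/n}.
\]
Let $\widehat k$ minimize $\widehat r_k$ over $\mathcal K$. The interval $\widehat I$ has radius $\widehat r_{\widehat k}$ and is centred at the mean of $f_{\widehat k}$ over the last $n$ observations.

For i.i.d.\ variables in $[0,b]$ with mean $\mu$, and any $a>0$, Bernstein's inequality bounds the probability that the sample mean deviates by more than $(\mu+a)/2$ by $2e^{-na/(10b)}$. Let $\Omega$ be the event that all $\widehat v_k$, $k\in\mathcal K$, and all $\widehat w_j$, $j\geq0$, lie between $1/2$ and $3/2$ times their expectations. Since $b_{k+1}\ge2b_k$,
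\[
\bP_\rho(\Omega^c)\le\sum_{i\ge0}2e^{-2^i\ell}+\sum_{j\ge0}2e^{-\ell-j}\le8e^{-\ell}.
\]
On $\Omega$ we have $\tau_j\le\widehat\tau_j$, so by \eqref{eq.bias} the first term of $\widehat r_k$ bounds the bias. Now condition on the first half of the sample, and write $k=\widehat k$ and $v_k=b_k+\bE_\rho f_k^2$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ the centre deviates from its mean by at most
\[
\sqrt{2v_k\ell/n}+\frac{4b_k\ell}{3n}\le2\sqrt{v_k\ell/n}.
\]
On $\Omega$ this is at most $3\sqrt{\widehat v_k\ell/n}$, which proves the first property.

For the second, on $\Omega$ we have $\widehat\tau_j\le36w_j+\min(1,360(\ell+2k)/n)$ for all $j\le2k$. We argue as in \eqref{eq.bias2}, using \eqref{eq.tails} and $(k+1)^2(\ell+2k)\le Cb_k\ell$, and obtain for $k\in\mathcal K$
\[
\widehat r_k\le C(E2^{-k})^s+C\sqrt{v_k\ell/n}.
\]
Take $2^k\in[C_1K,2C_1K)$, with $C_1\geq1$ so large that the first term is at most $\eps/2$. By \eqref{eq.fk}, $v_k\le C\eps^2(n_1+n_2)$. Under the stated condition on $n$ we therefore have $k\in\mathcal K$ and $\widehat r_{\widehat k}\le\widehat r_k\le\eps$.
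\qed

By a union bound, one record serves any $r$ observables at once if $\ell$ is replaced by $\log(10r/\delta)$.

\section{Technical Lemmas}\label{sec.lemmas}

Throughout this section there is a single mode. In the first four lemmas $1\leq J\le L$ and $H=\sqrt{JL}$, and $u_G$, $g_G$, $d$ are as in the proof of Theorem \ref{th.var}.

\begin{lemma}\label{lem.basic}
If $G=G\Pi_L$ has a Schwartz kernel, then
\begin{align}
\int_{\R^2}|g_G|^2&\le\|G\|_2\big(\|PG\|_2+\sqrt{2L}\,\|G\|_2\big),\label{eq.L2}\\
\sup_t\int|u_G(y,t)|^2dy&\le\sqrt{2L}\,\|G\|_2^2.\label{eq.fixed}
\end{align}
For $B\in\cM^1_{J,L}$ we have $\int|g_B|^2\le C\sqrt L\|B\|_2^2$, and $g_B(\omega)=\Tr(BF(\omega))$ with $F(\omega)\in\cM^1_{L,J}$ and $\|F(\omega)\|_1\le CJ^{1/4}L^{3/4}$.
\end{lemma}

\pf From $P^2\le2N+1$ we get $\|P\Pi_L\|\le\sqrt{2L}$. The Fourier transform of $u_G(\cdot,t)$ is $\widetilde W_G(\xi,t\xi)$, and $|\xi\widetilde W_G|=|\widetilde W_{[P,G]}|$. The substitution $\eta=t\xi$ gives
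\[
\int|g_G|^2=\frac1{2\pi}\int|\xi|\,|\widetilde W_G(\xi,\eta)|^2d\xi\,d\eta\le\|G\|_2\,\|[P,G]\|_2 .
\]
This proves \eqref{eq.L2} and the $L_2$ bound for $B$.

A unit vector $v$ in the range of $\Pi_L$ satisfies $|U_tv(y)|^2\le\|U_tv\|_2\|PU_tv\|_2\le\sqrt{2L}$. Taking the supremum over $v$,
\begin{equation}\label{eq.density}
\sum_{k<L}|U_t\psi_k(y)|^2\le\sqrt{2L}.
\end{equation}
Since $u_G=\sum_{k<L}(U_tG\psi_k)\overline{U_t\psi_k}$, inequality \eqref{eq.fixed} follows by Cauchy--Schwarz.

Also by \eqref{eq.density}, $|u_B|\le C(JL)^{1/4}\|B\|$. We have $\partial_y^2u_B=-u_{[P,[P,B]]}$, and the double commutator lies in $\cM^1_{J+2,L+2}$ and has norm at most $CL\|B\|$. Thus $|\partial_y^2u_B|\le CL(JL)^{1/4}\|B\|$. Splitting the integral
\[
|D|u(y)=\frac1\pi\int_0^\infty\frac{2u(y)-u(y+z)-u(y-z)}{z^2}\,dz
\]
at $z=L^{-1/2}$ gives $|g_B|\le CJ^{1/4}L^{3/4}\|B\|$. The bound on $F$ follows by duality.
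\qed

We say that a nonnegative quadratic form $\mathcal Q$ on $\cM^1_{J,L}$ has \emph{size at most} $a$ if $\mathcal Q(B)\le\Tr(B^*\Theta B)$ for all $B$, for some positive operator $\Theta$ on the range of $\Pi_J$ with $\Tr\Theta\le a$. Such bounds may be added and integrated. The next lemma expresses the one dimensional growth of the weight $|g_B|^2$.

\begin{lemma}\label{lem.growth}
For $\omega_0\in\R^2$ and $r\ge H^{-1/2}$, the form $\int_{d(\omega-\omega_0)\le r}|g_B|^2d\omega$ has size at most $Cr\sqrt{JL}$.
\end{lemma}

\pf Let $\omega_0=(y_0,t_0)$, $\zeta=y_0+ir$, $S=(Q+t_0P-\zeta)^{-1}$ and $G=SB$. As $Q+t_0P=U_{t_0}^*QU_{t_0}$, the resolvent $S$ preserves Schwartz functions. We have $u_{(Q+tP)G}(y,t)=y\,u_G(y,t)$, and hence
\[
u_B=(y-\zeta)u_G-(t-t_0)u_{PG}.
\]
The commutator of $|D|$ with multiplication by $y$ is the isometry $-i\operatorname{sgn}D$, so that
\[
g_B=(y-\zeta)g_G-(t-t_0)g_{PG}-i(\operatorname{sgn}D)u_G .
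\]
On the domain of integration $|y-\zeta|\le2r$ and $|t-t_0|\le r/\sqrt H\le r^2$. Apply \eqref{eq.L2} to $G$ and $PG$, and \eqref{eq.fixed} to the last term. Since $H\le L$, this gives
\[
\int_{d(\omega-\omega_0)\le r}|g_B|^2\le Cr^2\sqrt L\sum_{a=0}^2H^{-a}\|P^aS\Pi_JB\|_2^2 .
\]
The right side is a form of size at most $Cr^2\sqrt L\sum_aH^{-a}\|P^aS\Pi_J\|_2^2$.

Now $[P,S]=iS^2$, so $P^aS$ is a linear combination of the operators $S^{1+b}P^{a-b}$, $0\le b\le a$. We have $\|S\|\le1/r\le\sqrt H$. The operator $P^{a-b}\Pi_J$ has norm at most $CH^{(a-b)/2}$, and its range lies in that of $\Pi_{J+2}$. Therefore, by \eqref{eq.density},
\[
H^{-a}\|P^aS\Pi_J\|_2^2\le C\|S\Pi_{J+2}\|_2^2=C\int\frac{\sum_{k<J+2}|U_{t_0}\psi_k(y)|^2}{|y-\zeta|^2}\,dy\le\frac{C\sqrt J}{r}.
\]
\qed

\begin{lemma}\label{lem.pot}
For $\omega_0\in\R^2$, the form $\int_{\R^2}|g_B|^2\,d(\omega-\omega_0)^{-1/2}d\omega$ has size at most $CJ^{3/4}L^{1/2}$.
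\end{lemma}

\pf Write $d$ for $d(\omega-\omega_0)$. We treat four regions.

\emph{The region $d\le L^{-1/2}$.} By polar decomposition and Cauchy--Schwarz, $|\Tr(BF)|^2\le\|F\|_1\Tr(B^*|F|B)$. Thus $|g_B(\omega)|^2$ has size at most $CJ^{1/2}L^{3/2}$. The integral of $d^{-1/2}$ over the region is $CH^{-1/2}L^{-3/4}$, so the contribution is at most $CJ^{1/4}L^{1/2}$.

\emph{The region $L^{-1/2}<d\le H^{-1/2}$.} Here $d^{-1/2}\le L^{1/4}$, and Lemma \ref{lem.growth} with $r=H^{-1/2}$ again gives $CJ^{1/4}L^{1/2}$.

\emph{The region $H^{-1/2}<d\le\sqrt J$.} Cover it by the shells $r/2<d\le r$ with $r=2^iH^{-1/2}\le2\sqrt J$, $i\geq1$. By Lemma \ref{lem.growth} a shell contributes at most $Cr^{1/2}\sqrt{JL}$. The sum is at most $CJ^{3/4}L^{1/2}$.

\emph{The region $d>\sqrt J$.} By Lemma \ref{lem.basic} the form is at most $CJ^{-1/4}\sqrt L\,\Tr(B^*\Pi_JB)$, which has size at most $CJ^{3/4}L^{1/2}$.
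\qed

The following is a variant of a classical oscillatory integral estimate \cite{Car,KR}.

\begin{lemma}\label{lem.kernel}
Uniformly in $\Xi>0$,
\[
\Big|\int_{-\Xi}^\Xi e^{iy\xi-it\xi^2/2}(H+\xi^2)^{-1/4}d\xi\Big|\le C\,d(y,t)^{-1/2}.
\]
\end{lemma}

\pf We use van der Corput's lemma \cite[Ch.~VIII]{Ste}. For a positive monotone amplitude $\beta$ on an interval, it bounds $|\int e^{i\varphi}\beta|$ by $Ca^{-1/2}\sup\beta$ if $|\varphi''|\ge a$, and by $Ca^{-1}\sup\beta$ if $\varphi'$ is monotone and $|\varphi'|\ge a$.

The first bound, applied on each half line, gives $CH^{-1/4}|t|^{-1/2}$. It remains to prove the bound $C|y|^{-1/2}$. The amplitude is at most $|\xi|^{-1/2}$, so the range $|\xi|\le1/|y|$ contributes at most $4|y|^{-1/2}$. On $1/|y|<|\xi|\le|y|/(2|t|)$ the amplitude is at most $|y|^{1/2}$ and $|\varphi'|\ge|y|/2$. On the remaining range the amplitude is at most $(2|t|/|y|)^{1/2}$ and $|\varphi''|=|t|$. Both contribute at most $C|y|^{-1/2}$.
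\qed

For the last two lemmas fix a smooth even function $a$ with $0\le a\le1$, equal to one on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$. The first perturbation is diagonal in the number basis, like the one in \cite{GA}.

\begin{lemma}\label{lem.parity}
For every odd $H\ge5$ there is a diagonal selfadjoint $\Delta$, supported on $H/8\le N<H$, with $\Tr\Delta=0$ and $\frac14\le\Tr((-1)^N\Delta)=\|\Delta\|_1\le1$. For each $0<s\le\infty$ there is a state $\mu$ supported on $N<H$, with $\Tr(\mu N^s)\le1$ if $s<\infty$, such that
\[
\int p_\Delta^2/p_\mu\,d\nu\le CH^{-3/2}.
\]
\end{lemma}

\pf Let $h(u)=a(2u-1)$ and $\Delta=H^{-1}\sum_k(-1)^kh(k/H)|\psi_k\rangle\langle\psi_k|$. The symmetry $k\mapsto H-k$ shows that the trace vanishes, and the other properties of $\Delta$ are immediate.

Let $e_k(x)=e^{-x/2}L_k(x)$ be the Laguerre functions, so that $|e_k|\le1$ on $[0,\infty)$ \cite{Erd}. The Wigner function of $\psi_k$ is $(-1)^ke_k(2|z|^2)/\pi$. Hence
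\[
\pi W_\Delta(z)=\Sigma[h](2|z|^2),\qquad\Sigma[h]=H^{-1}\sum_{k\ge0}h(k/H)e_k .
\]
The recurrence $xe_k=-(k+1)e_{k+1}+(2k+1)e_k-ke_{k-1}$ gives $Hx\,\Sigma[h](x)=\Sigma[\mathcal Lh](x)$, where
\[
\mathcal Lh(u)=-uH^2\big(h(u+\tfrac1H)-2h(u)+h(u-\tfrac1H)\big)-H\big(h(u+\tfrac1H)-h(u)\big).
\]
The operator $\mathcal L$ enlarges supports by at most $1/H$ on each side. On functions supported in a fixed interval it is bounded from $C^{r+2}$ to $C^r$, uniformly in $H$. By iteration, $|W_\Delta(z)|\le C_r(1+H|z|^2)^{-r}$ for every $r$. Integration along lines gives
\[
|p_\Delta(x,\phi)|\le C_rH^{-1/2}(1+Hx^2)^{-r}\qquad\text{for every }r.
\]

Take $\mu=(1-\theta)\Pi_1+\theta\Pi_H/H$, with $\theta=H^{-s}/2$ if $s<\infty$ and $\theta=1/2$ otherwise. The vacuum term gives $p_\mu\ge c$ for $|x|\le1$. Since $\mu\ge\theta|\Delta|$, we also have $p_\mu\ge\theta|p_\Delta|$ everywhere. Choosing $r$ large enough,
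\[
\int\frac{p_\Delta^2}{p_\mu}\,d\nu\le C\int_{|x|\le1}p_\Delta^2\,d\nu+\frac1\theta\int_{|x|>1}|p_\Delta|\,d\nu\le CH^{-3/2}.
\]
\qed

\begin{lemma}\label{lem.fan}
For every $H\ge4^6$ there is a selfadjoint $\Delta$ with
\[
\Tr\Delta=0,\qquad\|\Delta\|\le C/H,\qquad\|\Delta\|_1\ge c,\qquad\Tr\big(|\Delta|(1+N/H)^r\big)\le C_r\quad(r\ge0).
\]
For each $0<s<\infty$ there is a state $\mu$ such that
\[
\Tr(\mu N^s)\le CH^{5s/3},\qquad\int p_\Delta^2/p_\mu\,d\nu\le CH^{-5/3}.
\]
\end{lemma}

\pf Put $\lambda=H^{1/6}\ge4$, $T=\lambda^3$ and $V=\lambda^5$. Let $\Delta$ be the operator with Wigner function
\[
W(q,p)=T^{-2}a(q/T)\,a(p/T)\sin\big(q\,h(p)\big),\qquad h(p)=\frac{T}{1-p/V}.
\]
The phase $qh(p)$ is constant on each line through the point $(0,V)$. The trace vanishes because $W$ is odd in $q$. For $|p|\le T$ we have $T/2\le h\le2T$ and $|h'|\le1/2$, and each higher derivative of $h$ is bounded uniformly in $\lambda$.

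\smallskip\noindent\textit{Norms and moments.}
In the momentum representation, with $\bar p=(p+p')/2$, the kernel of $\Delta$ is $\int W(q,\bar p)e^{-iq(p-p')}dq$. If $\widehat a$ is the Fourier transform of $a$, the kernel is bounded in modulus by
\[
T^{-1}a(\bar p/T)\sum_\pm\big|\widehat a\big(T(p-p'\pm h(\bar p))\big)\big| .
\]
For $|\bar p|\le T$, the derivative of $p-p'\pm h(\bar p)$ in either variable has modulus at least $1/2$. So the row and column integrals are at most $CT^{-2}$, and Schur's test gives $\|\Delta\|\le C/H$. On the other hand $\|\Delta\|_2^2=2\pi\|W\|_2^2\ge c/H$. Hence $\|\Delta\|_1\ge\|\Delta\|_2^2/\|\Delta\|\ge c$.

For all multi-indices $\alpha,\beta$ and $z=(q,p)$ we have $\|z^\alpha\partial^\beta W\|_2\le C_{\alpha,\beta}T^{|\alpha|+|\beta|-1}$. Multiplication of an operator by $Q$ or $P$ acts on its Wigner function as $q\pm\frac i2\partial_p$ or $p\mp\frac i2\partial_q$. Thus $\|\Delta(1+N/H)^r\|_2\le C_rH^{-1/2}$ for integer $r\geq0$, and
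\[
\Tr\big(|\Delta|(1+N/H)^r\big)\le\|\Delta(1+N/H)^{r+1}\|_2\,\|(1+N/H)^{-1}\|_2\le C_r .
\]
Other values of $r$ follow by monotonicity.

\smallskip\noindent\textit{The Radon transform.}
Parametrize the line $(x,\phi)$ by
\[
(q,p)=(x\cos\phi-Ty\sin\phi,\ x\sin\phi+Ty\cos\phi).
\]
On the support of $W$ we have $|x|\le2T$ and $|y|\le2$. With $\gamma=1-x\sin\phi/V$, a direct computation gives
\[
q\,h(p)=\frac{Tx\cos\phi}{\gamma}+\lambda(x-V\sin\phi)\,y',\qquad y'=\frac{y}{\gamma(\gamma-\lambda^{-2}y\cos\phi)}.
\]
For $|y|\le2$, the derivative $dy'/dy=(\gamma-\lambda^{-2}y\cos\phi)^{-2}$ lies in $[\frac12,2]$. The derivatives of each order of $y'$ and of $a(q/T)a(p/T)$ with respect to $y$ are bounded uniformly in $x,\phi,\lambda$. We change variable to $y'$ and integrate by parts $r$ times, obtaining
\begin{equation}\label{eq.fan}
|p_\Delta(x,\phi)|\le C_rT^{-1}\one_{|x|\le2T}\,(1+Z)^{-r},\qquad Z=\lambda|x-V\sin\phi| .
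\end{equation}

\smallskip\noindent\textit{Construction of $\mu$.}
For $i\ge0$ let $\mu^{(i)}$ be the Gaussian state with mean $(0,V)$ and covariance $4^i\operatorname{diag}(\lambda^{-2},\lambda^2)$. Let $\mu$ be their mixture with weights proportional to $2^{-i(2s+1)}$. For integer $r$, the moment $\Tr(\mu^{(i)}N^r)$ is the Gaussian integral of a fixed polynomial of degree $2r$, so it is at most $C_r(4^iV^2)^r$. Jensen's inequality extends this to $r=s$. Therefore $\Tr(\mu N^s)\le CV^{2s}=CH^{5s/3}$.

The density $p_{\mu^{(i)}}(\cdot,\phi)$ is normal, with mean $V\sin\phi$ and standard deviation $2^i\varsigma/\lambda$, where $\varsigma^2=\cos^2\phi+\lambda^4\sin^2\phi$. If $|x|\le2T$, then $\lambda^2\sin\phi\le2+Z$, so that $1\le\varsigma\le3(1+Z)$. Retaining only the term with $2^i\le1+Z<2^{i+1}$, we find
\[
p_\mu(x,\phi)\ge c\lambda(1+Z)^{-2s-3},\qquad|x|\le2T .
\]

For $|x|\le2T\leq V/8$ we also have $\int_0^\pi(1+Z)^{-2}d\phi\le C/(\lambda V)$. Indeed, where $\sin\phi\le1/2$ we may take $\sin\phi$ as the variable, and elsewhere $Z\ge\lambda V/4$. Using \eqref{eq.fan} with $2r\ge2s+5$, we conclude that
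\[
\int\frac{p_\Delta^2}{p_\mu}\,d\nu\le\frac C{T^2\lambda}\cdot\frac{T}{\lambda V}=C\lambda^{-10}=CH^{-5/3}.
\]
\qed

\begin{thebibliography}{99}
\bibitem{AGG} L. Artiles, R. Gill and M. Gu\c{t}\u{a}, An invitation to quantum tomography, \emph{J. R. Stat. Soc. B} 67 (2005), 109--134.
\bibitem{Bad} M. Badbaria, F. Hanamura, M. Garnier, U. Chabaud and R. Nehra, Rigorous characterization of continuous-variable quantum states via optical parametric amplifiers, arXiv:2607.17023.
\bibitem{Bec} S. Becker, N. Datta, L. Lami and C. Rouz\'e, Classical shadow tomography for continuous variables quantum systems, arXiv:2211.07578.
\bibitem{BGA} C. Butucea, M. Gu\c{t}\u{a} and L. Artiles, Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data, \emph{Ann. Statist.} 35 (2007), 465--494.
\bibitem{Car} L. Carleson, Some analytic problems related to statistical mechanics, in \emph{Euclidean Harmonic Analysis}, Lecture Notes in Math. 779, Springer, 1980.
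\bibitem{Cav} L. Cavalier, Efficient estimation of a density in a problem of tomography, \emph{Ann. Statist.} 28 (2000), 630--647.
\bibitem{DK} B. Dahlberg and C. Kenig, A note on the almost everywhere behavior of solutions to the Schr\"odinger equation, in \emph{Harmonic Analysis}, Lecture Notes in Math. 908, Springer, 1982.
\bibitem{DMP} G. M. D'Ariano, C. Macchiavello and M. G. A. Paris, Precision of quantum tomographic detection of radiation, \emph{Phys. Lett. A} 195 (1994), 31--37.
\bibitem{Erd} A. Erd\'elyi et al., \emph{Higher Transcendental Functions}, vol. II, McGraw-Hill, 1953.
\bibitem{Fol} G. B. Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.
\bibitem{Gan} S. Gandhari, V. V. Albert, T. Gerrits, J. M. Taylor and M. J. Gullans, Precision bounds on continuous-variable state tomography using classical shadows, arXiv:2211.05149.
\bibitem{GA} M. Gu\c{t}\u{a} and L. Artiles, Minimax estimation of the Wigner function in quantum homodyne tomography with ideal detectors, arXiv:math/0611117.
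\bibitem{Hol} A. S. Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland, 1982.
\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, \emph{Nature Phys.} 16 (2020), 1050--1057.
\bibitem{Inn} L. Innocenti et al., A general estimation framework for continuous-variable systems, arXiv:2607.19287.
\bibitem{KR} C. Kenig and A. Ruiz, A strong type $(2,2)$ estimate for a maximal operator associated to the Schr\"odinger equation, \emph{Trans. Amer. Math. Soc.} 280 (1983), 239--246.
\bibitem{LMP} K. Lounici, K. Meziani and G. Peyr\'e, Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data, arXiv:1506.06941.
\bibitem{Low} M. G. Low, On nonparametric confidence intervals, \emph{Ann. Statist.} 25 (1997), 2547--2554.
\bibitem{Mat} P. Mattila, Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets, \emph{Mathematika} 34 (1987), 207--228.
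\bibitem{Ste} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{Str} R. S. Strichartz, Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations, \emph{Duke Math. J.} 44 (1977), 705--714.
\bibitem{VR} K. Vogel and H. Risken, Determination of quasiprobability distributions in terms of probability distributions for the rotated quadrature phase, \emph{Phys. Rev. A} 40 (1989), 2847--2849.
\bibitem{Wang} K. Wang, Cross-platform verification of continuous-variable quantum systems, arXiv:2610.39912.
\bibitem{YSZ} R. Yang, X. Sun and H. Zhou, Practical homodyne shadow estimation, arXiv:2512.13146.
\end{thebibliography}

\end{document}
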